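# The best possible learning rate of the ERM algorithm with strongly mixing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Generalization bounds for the Empirical Risk Minimization (ERM) algorithm with dependent observations estimate how much can be lost relative to an independent and identically distributed (i.i.d.) sample. This paper asks how much can be gained. Let $\alpha(k)$ be the strong mixing coefficients of a stationary sequence, and let $A(n)=\sum_{k\le n}\alpha(k)/k$. We first prove that, for every nonconstant strongly mixing sequence, the empirical means over a Hölder ball converge no faster than $n^{-1/2}e^{-(2+\varepsilon)A(n)}$. We then show that the constant 2 is exact when the smoothness exceeds half the dimension. The construction allows any marginal distribution and any prescribed mixing rate that decays more slowly than every power. Such a rate therefore permits faster learning than independence if and only if $\sum\alpha(k)/k$ diverges. The lower bound follows from a sharp anti-concentration theorem for sums of integrable strongly mixing variables.

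**Keywords** Generalization performance · ERM principle · Strongly mixing · Lower bound · Anti-concentration

## 1 Introduction

The generalization ability of the ERM algorithm is governed by the speed at which empirical risks converge uniformly to expected risks (Vapnik 1998). For i.i.d. observations and a sufficiently small class of losses this speed is $n^{-1/2}$, and much work has gone into recovering it under dependence. Yu (1994) obtained rates for absolutely regular sequences. Modha and Masry (1996) proved a Bernstein inequality for exponentially strongly mixing sequences, in which $n$ is replaced by a smaller effective number of observations. Zou et al. (2009) derived from this approach relative uniform convergence and generalization bounds for Hölder hypothesis spaces. Merlevède et al. (2009) and Hang et al. (2016) reduced the loss to logarithmic factors for geometric mixing. Dedecker et al. (2026) gave a central limit theorem under geometric mixing which covers Hölder balls of smoothness above half the dimension.

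However, all these results treat dependence as a cost. Zou et al. (2009, Remark 3 and Sect. 6) comment that a strongly mixing sample is usually less informative than an independent one, and they ask what really distinguishes the two. Dependence can also help, as it does in quasi-Monte Carlo integration. For example, the stationary sequence $z_i=z_0+i\sqrt2 \pmod 1$, with $z_0$ uniform, integrates all 1-Lipschitz functions with error $O(\ln n/n)$. This sequence is not mixing. Can a strongly mixing sample give a better learning rate than an independent one, and by how much?

We answer this question by finding the best possible gain, including the constant in its exponent. The gain is $\exp\{-2\sum_{k\le n}\alpha(k)/k\}$, up to an arbitrarily small change of the constant 2.

Section 2 fixes the notation. Section 3 states the results and compares them with earlier work. The lower bound is proved in Sect. 4. The construction and the generalization bounds are given in Sect. 5, and Sect. 6 concludes.

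## 2 Preliminaries

Let $\mathcal Z=\{z_i\}_{i\in\mathbb Z}$ be a strictly stationary sequence in $[0,1]^d$ with marginal distribution $P$. Labels, if any, are among the coordinates.

**Definition 1** The mixing coefficient of two $\sigma$-algebras is the supremum of $|\mathrm{Prob}(E\cap E')-\mathrm{Prob}(E)\mathrm{Prob}(E')|$ over $E$ in the first and $E'$ in the second. Let $\alpha(k)$ be the coefficient of $\sigma(z_i,i\le0)$ and $\sigma(z_i,i\ge k)$. The sequence is *strongly mixing* if $\alpha(k)\to0$.

We write $\alpha(t)=\alpha(\lfloor t\rfloor)$ for real $t\ge1$, and
$$A(n)=\sum_{k=1}^n\frac{\alpha(k)}k .$$
Strong mixing implies $A(n)=o(\ln n)$. For a prescribed rate $\bar\alpha$ we define $\bar\alpha(t)$ and $\bar A(n)$ in the same way.

**Assumption 1** The rate $\bar\alpha(k)$ is nonincreasing, tends to zero, and satisfies $\inf_k k^\tau\bar\alpha(k)>0$ for every $\tau>0$.

*Remark 1* Assumption 1 is needed only for the construction. It admits all negative powers of $\ln(k+1)$. For polynomial and exponential rates $\bar A$ is bounded, and i.i.d. sampling will turn out to be optimal.

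Given a hypothesis space $\mathcal H$ and a loss $\ell$, put
$$\mathcal E(f)=\int\ell(f,z)\,dP,\qquad \mathcal E_n(f)=\frac1n\sum_{i=1}^n\ell(f,z_i).$$
Let $f_{\mathcal H}$ and $f_{\mathbf z}$ minimize $\mathcal E$ and $\mathcal E_n$ over $\mathcal H$. Let $\mathcal B$ be the unit ball of the Hölder space $\mathcal C^p([0,1]^d)$, and call the learning problem *smooth* if $\ell(f,\cdot)\in\mathcal B$ for all $f\in\mathcal H$. For smooth problems,
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le2\Delta_n,\qquad \Delta_n=\sup_{h\in\mathcal B}\Big|\frac1n\sum_{i=1}^nh(z_i)-\int h\,dP\Big|. \tag{1}$$

A tilde denotes an independent copy. The letters $c$ and $C$ denote positive constants which may change from line to line.

## 3 Main results

The first theorem applies to every individual sequence.

**Theorem 1** *Let $\mathcal Z$ be strongly mixing, and suppose that $P$ is not a point mass. There is an infinitely differentiable $h\in\mathcal B$ with the following property. For all $\varepsilon,\eta>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\eta$,*
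$$\Delta_n\ge\Big|\frac1n\sum_{i=1}^nh(z_i)-\int h\,dP\Big|\ge\frac c{\sqrt n}\,e^{-(2+\varepsilon)A(n)}.$$

**Theorem 2** *Let $p>d/2$, let $P$ be any distribution on $[0,1]^d$, let $\bar\alpha$ satisfy Assumption 1, and let $\varepsilon>0$. There is a stationary sequence with marginal $P$ such that $\alpha(k)\le\bar\alpha(k)$ for all $k\ge1$ and*
$$(\mathrm E\Delta_n^2)^{1/2}\le\frac C{\sqrt n}\,e^{-(2-\varepsilon)\bar A(n)}\quad\text{for all }n\ge1 .$$

The next statement is immediate from the two theorems.

**Corollary 1** *Let $p>d/2$, let $\bar\alpha$ satisfy Assumption 1, and let $P$ not be a point mass. Consider the stationary sequences with marginal $P$ and $\alpha\le\bar\alpha$.*

(i) *One of them satisfies $\sqrt n\,\Delta_n\to0$ in probability if and only if $\sum_k\bar\alpha(k)/k=\infty$.*

(ii) *If $\bar\alpha(k)=\beta/\ln(k+1)$, the supremum of the exponents $\tau$ for which one of them satisfies $\mathrm E\Delta_n=O(n^{-1/2}(\ln n)^{-\tau})$ is exactly $2\beta$.*

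*Remark 2* (i) No exponentially strongly mixing sample improves on the order $n^{-1/2}$, and no strongly mixing sample improves on it by a power of $n$.

(ii) The same conclusions hold for the relative deviation $\sup_f(\mathcal E(f)-\mathcal E_n(f))/\sqrt{\mathcal E(f)}$ of Zou et al. (2009). Under their condition $\mathcal E(f)>r$ it is at most $\Delta_n/\sqrt r$ for smooth problems. For the two losses $\frac12\pm c(h-\int h\,dP)$ it is a constant multiple of the deviation of $h$.

For the ERM algorithm itself we obtain the following bounds.

**Proposition 1** *Let $\varepsilon,\eta\in(0,1)$.*

(i) *For the sequence of Theorem 2 and every smooth problem, with probability at least $1-\eta$,*
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le C(\eta n)^{-1/2}e^{-(2-\varepsilon)\bar A(n)}.$$

(ii) *For every sequence as in Theorem 1 and every large $n$, there is a smooth problem with three hypotheses for which, with probability at least $1-\eta$,*
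$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\ge cn^{-1/2}e^{-(2+\varepsilon)A(n)}.$$

Theorem 1 will be deduced from a result on partial sums.

**Theorem 3** *Let $\{\xi_i\}$ be a stationary, integrable, strongly mixing real sequence, and let $S_n=\xi_1+\dots+\xi_n$. Either the laws of $S_n-n\mathrm E\xi_1$ are tight, or for all $\varepsilon,\eta>0$ there is $c>0$ such that*
$$\sup_x\mathrm{Prob}\big\{|S_n-x|\le c\sqrt n\,e^{-(2+\varepsilon)A(n)}\big\}\le\e\!\eta\quad\text{for all large }n. \tag{2}$$

*Remark 3* (i) Theorems 1 and 2 show that the constant 2 in (2) cannot be lowered, even for bounded variables.

(ii) The closest earlier result is the qualitative alternative of Bradley (1994): such sums are either tight after centering or dissipate. We know of no earlier rate in this generality.

(iii) Ibragimov (1975) and Bradley (1981) proved that variances which tend to infinity grow linearly, provided certain correlation coefficients are summable along dyadic lags. The coefficient $\alpha$ does not control those correlations. Nor does the variance control the typical size of the sums, as the example of Herrndorf (1983) shows. Theorem 3 assumes neither a correlation bound nor a second moment.

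(iv) Strongly mixing Gaussian sequences whose spectral density vanishes slowly at the origin are classical (Helson and Sarason 1967; Ibragimov and Rozanov 1978). They reduce the error of linear functions. Theorem 2 reduces the error of a whole Hölder ball, with an arbitrary marginal and with the optimal constant.

## 4 Proof of uniform convergence lower bound

If the sums spread more slowly than $\sqrt n$, the past and the future must be negatively correlated at many scales. We gather these scales into two random vectors and turn their inner product into a covariance of signs. The constant comes from this last step and from the constant $\pi$ in Hilbert's inequality.

In this section $\{\xi_i\}$ is stationary, $\mathrm E|\xi_1|\le3$, and its mixing coefficients are bounded by a nonincreasing sequence $\alpha(k)\to0$. Let $X$ be the continuous function on $\mathbb R$ with $X(0)=0$ and slope $\xi_i$ on $(i-1,i)$. Put
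$$X(s,t)=X(t)-X(s),\qquad \varphi(\lambda,t)=\mathrm Ee^{i\lambda X(t)}.$$
The increments to the left of $s$ and those to the right of $t\ge s+1$ have mixing coefficient at most $\alpha(t-s)$. Also, $X(s,s+t)$ is within $L^1$-distance 6 of $X(\lfloor s\rfloor,\lfloor s\rfloor+t)$, which has the law of $X(t)$.

**Lemma 1** (Esseen 1968) *If $Y_1,\dots,Y_N$ are i.i.d. and $K>0$, then, with an absolute constant $C$,*
$$\sup_x\mathrm{Prob}\Big\{x\le\sum_iY_i\le x+K\Big\}\le C\big(N\,\mathrm E\min\{1,(Y_1-\tilde Y_1)^2/K^2\}\big)^{-1/2}.$$

**Lemma 2** *If $t_0\le\dots\le t_N$, $|\lambda_j|\le\lambda$ and $k\ge1$, then*
$$\Big|\mathrm E\prod_{j=1}^Ne^{i\lambda_jX(t_{j-1},t_j)}-\prod_{j=1}^N\varphi(\lambda_j,t_j-t_{j-1})\Big|\le16N(\alpha(k)+k\lambda).$$

*Proof* Remove the last $k$ units of each interval, or all of it if it is shorter. This costs at most $3Nk\lambda$. The expectation now factorizes up to $16(N-1)\alpha(k)$, by the covariance inequality for complex variables of modulus at most one (Volkonskii and Rozanov 1959). Restoring the removed pieces and translating the intervals costs at most $3Nk\lambda+6N\lambda$. □

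The next lemma applies Grothendieck's identity. Dehling and Philipp (1982) gave a related covariance inequality in Hilbert spaces.

**Lemma 3** *Let $U,V$ take values in the unit ball of a separable real Hilbert space, and let $\sigma(U),\sigma(V)$ have mixing coefficient at most $\alpha$. Then*
$$|\mathrm E\arcsin\langle U,V\rangle-\mathrm E\arcsin\langle U,\tilde V\rangle|\le2\pi\alpha .$$

*Proof* By projection we may assume that the dimension is finite. Adding one new coordinate to $U$ and another to $V$ makes them unit vectors with the same inner product. For a standard Gaussian vector $g$,
$$\mathrm E_g[\operatorname{sgn}\langle g,U\rangle\operatorname{sgn}\langle g,V\rangle]=\tfrac2\pi\arcsin\langle U,V\rangle .$$
For fixed $g$, the two signs have covariance at most $4\alpha$ in absolute value. □

From now on $g$ is a centered normal variable of variance 2, so that $\mathrm E_ge^{igu}=e^{-u^2}$. Define
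$$\psi_y(s,t)=1-\exp\{-e^{-y}X(s,t)^2\},$$
$$q(y,t)=\tfrac12\mathrm E\big[1-\exp\{-e^{-y}(X(t)-\tilde X(t))^2\}\big]=\tfrac12\mathrm E_g\big[1-|\varphi(ge^{-y/2},t)|^2\big].$$
The quantity $e^yq(y,t)$ is a truncated variance, and it is nondecreasing in $y$.

Fix $\varepsilon\in(0,1]$, let $\gamma=1+5/\varepsilon$, and put
$$a(y)=\gamma\int_0^1u^{\gamma-1}\alpha(e^{uy})\,du+y^{-1.001}.$$
This function is continuous and decreases to zero, $y^\gamma a(y)$ is nondecreasing, and
$$\alpha(e^{uy})\le u^{-\gamma}a(y)\quad(0<u\le1),\qquad \int_1^{\ln n}a(y)\,dy\le(1+\varepsilon/5)A(n)+C. \tag{3}$$
Given $y_1\ge1$ and $b_1\in(0,1]$, define for $y\ge y_1$
$$\theta(y)=a(y)^{1/100},\qquad b(y)=b_1\exp\Big\{-(4+\varepsilon)\int_{y_1}^ya\Big\},$$
$$r(y)=\frac{\theta(y)e^y}{b(y)},\qquad v(y)=\frac{q(y,r(y))}{\theta(y)}.$$

**Lemma 4** *Suppose that $\mathrm E|\xi_1|\le1$, that $y_1$ exceeds a threshold depending only on $\varepsilon$ and $\alpha$, and that $v(y_1)\ge2$. Then $v(y)>1$ for all $y\ge y_1$.*

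*Proof* By Hilbert's inequality, the form
$$I=\iint\frac{\omega(s)\omega(t)}{s+t}\,ds\,dt$$
is bounded on $L^2(0,\infty)$ and has supremum $\pi$ on the unit sphere. Smooth compactly supported functions whose moments of orders $0,\dots,300$ vanish are dense. Indeed, a function orthogonal to all of them is a polynomial, and hence zero.

After a dilation we can therefore fix such a unit vector $\omega$, supported in some $[1,\Lambda]$, and a number $\eta_0>0$, with
$$4\pi(1+\eta_0)<(4+\varepsilon/2)I. \tag{4}$$
Put $w=\omega'$, $w_2=w*w$ and $\ell=\ln(2\Lambda)$. The moments of $w$ and $w_2$ of orders $0,\dots,300$ vanish. Integration by parts gives
$$\int w_2(u)\,u\ln u\,du=I,\qquad -\iint w(s)w(t)|s-t|\,ds\,dt=2. \tag{5}$$
All constants below depend only on $\varepsilon$ and $\alpha$, and $o(1)$ refers to $y_1\to\infty$. We proceed in five steps.

**Step 1** *A window of scales.* Suppose that $y^*$ is the first point with $v(y^*)=1$. Write $a=a(y^*)$ and $\theta=\theta(y^*)$. Let $y_0$ be the last point of $[y_1,y^*]$ at which
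$$v(y)+\tfrac\varepsilon2\,a\cdot(y^*-y)=1+\theta^{1/4},$$
and put $L=y^*-y_0$. On the window $[y_0,y^*]$ we have $1\le v\le1+\theta^{1/4}$.

Moreover $L\le2\theta^{1/4}/(\varepsilon a)$, which is $o(y^*)$ because $a\ge(y^*)^{-1.001}$. Hence $a(y)=(1+o(1))a$ and $b(y)=(1+o(1))b(y^*)$ in the window. Put
$$\kappa=\frac\theta{b(y^*)}\ge\theta,\qquad R_y=\kappa e^y=(1+o(1))r(y),$$
$$\sigma(y)=\frac{R_y}{r(y)}\,q(y,r(y))=\theta v(y)\frac{b(y)}{b(y^*)}.$$
Then $\theta=\sigma(y^*)\le\sigma(y)\le(1+o(1))\theta$. Since $b(y_0)/b(y^*)\ge1+(4+\varepsilon)aL$,
$$\sigma(y_0)-\sigma(y^*)\ge(4+\varepsilon/2)\theta aL+\theta^{5/4}.$$
We obtain a contradiction by proving
$$\sigma(y_0)-\sigma(y^*)\le(4+\varepsilon/2)\theta aL+O(\theta^{4/3}). \tag{6}$$

Let $G=\ln(1/a)$, so that $\mathrm{Prob}\{|g|>G\}\le a^2$. By (3), Lemma 2 with $k=e^{y^*/4}$ has error $O(a)$ for boundedly many intervals and frequencies of size $O(Ge^{-y_0/2})$. Translating an interval changes $\mathrm E\psi_y$ by $O(a)$.

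**Step 2** *The characteristic function in the window.* The function $r$ is continuous and increasing. For those $j\ge0$ with $t_j:=2^{-j}r(y^*)\ge r(y_0)$, write $t_j=r(x_j)$ and $K_j=e^{x_j/2}$. Every point of the window is within distance 1 of some $x_j$, and $K_{j+1}/K_j=2^{-1/2}+o(1)$.

Let $m_j$ be a median of $X(t_j)$. The weak symmetrization inequality and the bound $q(x_j,t_j)\le2\theta$ give
$$\mathrm E\min\{(X(t_j)-m_j)^2,K_j^2\}\le C\theta K_j^2 .$$
The increment over an interval of length $t_j$ is thus within $C\sqrt\theta K_j$ of $m_j$ with probability at least $0.9$. Splitting $[0,t_j]$ into halves shows that $|m_j-2m_{j+1}|\le C\sqrt\theta K_j$.

Subtract the constant $m_0/t_0\in[-2,2]$ from every $\xi_i$. This leaves $q$ unchanged and makes $m_0=0$. Since $1/2<2^{-1/2}$, induction gives $|m_j|\le C\sqrt\theta K_j$. Consequently
$$\mathrm E\min\{X(t_j)^2,K_j^2\}\le C\theta K_j^2 .$$
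With $\mu_j=\mathrm E[X(t_j);|X(t_j)|\le K_j]=O(\sqrt\theta K_j)$, we get
$$\varphi(\lambda,t_j)=1+i\lambda\mu_j+O(G^2\theta)\qquad\text{for }|\lambda|\le CG/K_j. \tag{7}$$

We extend this to other times by Hyers' doubling argument. Suppose that $\max_{s\le t_j}|1-\varphi(\lambda,s)|\le1/2$. Then
$$e(s)=\ln\varphi(\lambda,s)-(s/t_j)\ln\varphi(\lambda,t_j)$$
satisfies $e(t_j)=0$ and, by Lemma 2, $e(s+s')=e(s)+e(s')+O(a)$ for $s+s'\le t_j$. Since $e(t_j-s)=-e(s)+O(a)$, the maximum of $|e|$ is attained up to $O(a)$ at some $s\le t_j/2$. Considering $e(2s)$ then gives $\max|e|=O(a)$.

By (7), the supposed bound $1/2$ improves to $o(1)$. By continuity in $\lambda$, starting at 0, the supposition holds in the whole range of (7). Lemma 2 extends the resulting approximation to times $O(t_j)$.

Thus, for $y$ in the window with $|y-x_j|\le\ell+1$, for $|g|\le4G$ and for $0\le u\le2\Lambda$,
$$\varphi(ge^{-y/2},uR_y)=e^{-uz}+O(a),\qquad z=z(y,g)=-ig\nu_je^{y/2}+O(G^2\theta). \tag{8}$$
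Here $\nu_j=\kappa\mu_j/t_j$, so $\nu_je^{y/2}=O(\sqrt\theta)$ and $|z|\le\theta^{1/3}$. The vanishing moments of $w$ give
$$\int w(s)e^{-sz}ds=O(a)\qquad\text{whenever }|z|\le2\theta^{1/3}. \tag{9}$$
Expand (8) and integrate over $g$. Taking $u=r(y)/R_y$ identifies the mean of $\operatorname{Re}z$ with $\sigma(y)+O(\theta^{4/3})$. We obtain
$$q(y,uR_y)=u\sigma(y)+O(\theta^{4/3}),\qquad \mathrm E\psi_y(s,s+uR_y)=u\sigma(y)+\nu_j^2e^yu^2+O(\theta^{4/3}). \tag{10}$$

For $y\le y'\le y+\ell$ in the window, the inequality $e^yq(y,R_{y'})\le e^{y'}q(y',R_{y'})$ now gives
$$\sigma(y)\le\sigma(y')+O(\theta^{4/3}).$$
This proves (6) if $L\le\ell$, so assume $L>\ell$. We also know that $\sigma\ge\sigma(y^*)$. By the choice of $y_0$, we have $\sigma\le\sigma(y_0)+O(a)$ on $[y_0,y_0+\ell]$. Therefore
$$\sigma\text{ is constant up to }O(\theta^{4/3})\text{ on each of }[y_0,y_0+\ell]\text{ and }[y^*-\ell,y^*]. \tag{11}$$

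**Step 3** *A statistic which telescopes.* Fix a smooth probability density $\chi$ supported in $[0,1]$. For $x\in\mathbb R$ put
$$\bar\psi(y,t,x)=\int\chi(\tau)\,\psi_y(x-\tau t,\,x-\tau t+t)\,d\tau,$$
$$T_y(x)=\iint w(s)w(t)\,\psi_y(x-sR_y,\,x+tR_y)\,ds\,dt,\qquad \bar T_y(x)=\int w_2(u)\,\bar\psi(y,uR_y,x)\,du,$$
$$M(y)=\int w_2(u)\int_{y-\ln u}^y\bar\psi(y',uR_{y'},0)\,dy'\,du .$$
These variables are bounded by a constant. When (10) is inserted into $\mathrm EM$, the terms containing $\nu_j$ cancel, because $\int w_2(u)(u^2-u)\,du=0$. By (5) and (11),
$$\mathrm EM(y^*)-\mathrm EM(y_0+\ell)=I\,(\sigma(y^*)-\sigma(y_0))+O(\theta^{4/3}). \tag{12}$$

Let $y_0+\ell\le y'\le y''\le y^*$ and $L'=y''-y'$. A translation of $y$ by $\ln u$ gives
$$\int_{y'}^{y''}\bar T_y(0)\,dy-M(y'')+M(y')=\int_{y'}^{y''}\!\!\int w_2(u)\,\bar\psi(y-\ln u,R_y,0)\,du\,dy .$$
The right-hand side is nonpositive for every sample path, because for $\zeta\ge0$
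$$\int w_2(u)(1-e^{-u\zeta})\,du=-\Big(\int w(s)e^{-s\zeta}ds\Big)^2 .$$
Put $F_y=T_y-\bar T_y$ and $F=\int_{y'}^{y''}F_y\,dy$. We have shown that
$$T:=\int_{y'}^{y''}T_y(0)\,dy\ \le\ T^\circ:=F(0)+M(y'')-M(y'). \tag{13}$$

We estimate $F$ by a dyadic martingale, as is done for Bloch functions (Makarov 1990). Moving $x$ into the smooth weights $w$ and $\chi$ shows that $F_y$ has Lipschitz constant $O(1/R_y)$. Over any interval $E$, both $T_y$ and $\bar T_y$ integrate to
$$\int w_2(u)\int_E\psi_y(x,x+uR_y)\,dx\,du+O(R_y),$$
so $\int_EF_y=O(R_y)$.

Hence the averages of $F$ over a dyadic interval of length $2^j$ and over either of its halves differ by at most
$$d_j=C\int_{y'}^{y''}\min\{2^j/R_y,\ R_y/2^j\}\,dy .$$
Here $d_j\le C$ and $\sum_{j\in\mathbb Z}d_j\le CL'$. The average of $F$ over $[0,2^n]$ tends to zero uniformly in the sample path. By the Azuma–Hoeffding inequality, the average of $F^4$ is at most $C(1+L')^2$ for large $n$.

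The law of $F(x)$ has period 1 in $x$, and $F$ has Lipschitz constant $O(a)$. Taking expectations gives
$$\mathrm ET^\circ=\mathrm EM(y'')-\mathrm EM(y')+O(a),\qquad \|T^\circ\|_4=O(1+\sqrt{L'}). \tag{14}$$
By (8) and (9), $\mathrm ET_y(0)=O(a)$. Hence
$$\mathrm EM(y'')-\mathrm EM(y')\ge-Ca(1+L'). \tag{15}$$

If $L\le\ell+2a^{-1/2}$, then (12) and (15) prove (6). Otherwise we use (15) on $[y_0+\ell,\,y_0+\ell+a^{-1/2}]$, and from now on take
$$y'=y_0+\ell+a^{-1/2},\qquad y''=y^*,\qquad N=2(1+\eta_0)\theta L'.$$
Then $a^{-1/2}\le L'\le a^{-1}$. By (4), (12) and (14), it remains to prove
$$\mathrm ET^\circ\ge-(2\pi+o(1))\,aN-O(\theta^2). \tag{16}$$

**Step 4** *A gap between past and future.* Regard $\Phi_y(u)=\exp\{ige^{-y/2}u\}$ as a unit vector in the $L^2$ space of $g$. Then
$$\langle\Phi_y(u),\Phi_y(u')\rangle=\exp\{-e^{-y}(u-u')^2\}.$$
Let $\mu_E$ be the average of $\Phi_{y_0}(X(t))$ over an interval $E$. By (8), $\mathrm E\psi_{y_0}(s,t)=O(a)$ for $|t-s|\le2aR_{y_0}$. Thus $e_j=1-\mathrm E\|\mu_{[0,2^j]}\|^2$ lies in $[0,Ca]$ when $2^j\le2aR_{y_0}$.

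The parallelogram law and stationarity give
$$\mathrm E\|\mu_{[0,2^j]}-\mu_{[-2^j,0]}\|^2=4(e_{j+1}-e_j).$$
So there is $l=2^j\in[a^2R_{y_0},aR_{y_0}]$ for which the event
$$B=\{\|\mu_{[0,l]}-\mu_{[-l,0]}\|>1/8\}$$
has probability $O(a/G)=o(a)$.

Put $k=l/64$. Since $\ln k\ge(1-o(1))y^*$, (3) gives $\alpha(2k)\le(1+o(1))a$. The events
$$E_+=\{\|\mu_{[k,l]}-\Phi_{y_0}(X(k))\|\le\tfrac18\},\qquad E_-=\{\|\mu_{[-l,-k]}-\Phi_{y_0}(X(-k))\|\le\tfrac18\}$$
have probability $1-O(a)$. They depend only on the increments to the right of $k$ and to the left of $-k$, respectively.

Each of $\|\mu_{[0,l]}-\mu_{[k,l]}\|$ and $\|\mu_{[-l,0]}-\mu_{[-l,-k]}\|$ is at most $1/32$. On $(E_-\cap E_+)\setminus B$ the triangle inequality therefore gives $\|\Phi_{y_0}(X(k))-\Phi_{y_0}(X(-k))\|\le1/2$, so that
$$|X(-k,k)|\le e^{y_0/2}. \tag{17}$$

**Step 5** *The two vectors.* In the $L^2$ space of $(y,g)$ with $y'\le y\le y^*$, viewed as a real Hilbert space, define
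$$U=\int w(s)\,\Phi_y(X(-k,-sR_y))\,ds,\qquad V=-\int w(t)\,\Phi_y(X(k,tR_y))\,dt .$$
The inner product $\langle U,V\rangle$ is obtained from $T$ by subtracting $X(-k,k)$ from each increment. Under (17),
$$|\langle U,V\rangle-T|\le C\int_{y'}^\infty e^{(y_0-y)/2}dy\le a. \tag{18}$$

Next, $\|V\|^2=\int N_y\,dy$, where $N_y=-\iint w(s)w(t)\psi_y(sR_y,tR_y)\,ds\,dt$. The variable $N_y$ is bounded and depends only on the increments in $[R_y,\Lambda R_y]$. By (5) and (10), $\mathrm EN_y=(2+o(1))\theta$.

Two such variables whose indices are more than $\ell$ apart have covariance $O(a)$. Thus $\operatorname{Var}\|V\|^2=O(L'+aL'^2)=O(L')$, and the same holds for $U$. By Chebyshev's inequality, the events
$$\Omega_-=E_-\cap\{\|U\|^2\le N\},\qquad \Omega_+=E_+\cap\{\|V\|^2\le N\}$$
fail with probability $O(1/(\theta^2L'))$.

For an independent copy of $V$ we claim that
$$\mathrm E\langle U,\tilde V\rangle=O(a),\qquad \|\langle U,\tilde V\rangle\|_4=O(\sqrt{L'}). \tag{19}$$
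Consider $\mathrm E\prod_iV(y^{(i)},g_i)$ with one or four factors and all $|g_i|\le G$. Suppose that one index $y^{(j)}$ is more than $\ln\Lambda$ from all the others, and put $R=R_{y^{(j)}}$. Write the product as an integral over $(t_i)$. Apply Lemma 2, cutting at $k$, at the points $t_iR_{y^{(i)}}$, and at $R$ and $\Lambda R$.

The only factors which involve $t_j$ are
$$\varphi(\lambda,(t_j-1)R)\,\varphi(\lambda',(\Lambda-t_j)R),\qquad |\lambda|,|\lambda'|\le4Ge^{-y^{(j)}/2}.$$
By (8) and (9), their integral against $w(t_j)$ is $O(a)$. So the expectation is $O(a)$, and likewise for $U$. The quadruples with no isolated index have measure $O(L'^2)$. Expanding the inner product, we find that its mean is $O(a^2L')$ and its fourth moment is $O(L'^2+a^2L'^4)$. This proves (19).

If $\|Y\|_4=O(\sqrt{L'})$ and an event $\Omega$ fails with probability $O(1/(\theta^2L'))$, then Hölder's inequality gives
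$$\mathrm E[|Y|;\Omega^c]+N^{-2}\mathrm E|Y|^3=O(\theta^{-2}L'^{-1/4})=O(\theta^2). \tag{20}$$
On $[-1,1]$ we have $u-|u|^3\le\arcsin u\le u+u_+^3$. Use (13), (18) and (20) with $Y=T^\circ+a$ outside $B$, and bound the arcsine by $\pi/2$ on $B$. This gives
$$N\,\mathrm E\big[\arcsin(\langle U,V\rangle/N);\Omega_-\cap\Omega_+\big]\le\mathrm ET^\circ+O(\theta^2)+o(aN).$$
By (19) and (20), the same expression with $(V,\Omega_+)$ replaced by an independent copy is at least $-O(\theta^2)$. Apply Lemma 3 to $U1_{\Omega_-}/\sqrt N$ and $V1_{\Omega_+}/\sqrt N$. It shows that the two expressions differ by at most $2\pi\alpha(2k)N$. This proves (16). □

*Proof of Theorem 3* We may assume $\mathrm E|\xi_1|\le1$ and $\varepsilon\le1$. We first prove a criterion which involves a single sum.

(C) *For each $p_0>0$ there is $K=K(p_0,\varepsilon,\alpha)$ with the following property. If $\mathrm{Prob}\{|S_m-\tilde S_m|\ge K\}\ge p_0$ for some $m$, then for every $\eta$ there is $c>0$ for which (2) holds.*

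Take $y_1=2\ln K$, and choose $b_1$ so that $r(y_1)\ge m$. Then $q(y_1,m)\ge0.3p_0$. Lemma 2 with $k=e^{y_1/4}$ gives
$$q(y_1,r(y_1))\ge q(y_1,m)-Ca(y_1)\ge2\theta(y_1)$$
if $K$ is large. By Lemma 4, $q(y,r(y))\ge\theta(y)$ for all $y\ge y_1$.

Fix $D\ge1$. For large $n$, choose $y\le\ln n$ with $e^y/b(y)=n/D$. Put $N=\lfloor D/\theta(y)\rfloor$, so that $Nr(y)\le n$. Lemma 2 with $k=e^{y/4}$, followed by Lemma 1 for $N$ independent copies of $X(r(y))$, gives
$$\mathrm E\exp\{-e^{-y}(S_n-\tilde S_n)^2\}\le\mathrm E_g|\varphi(ge^{-y/2},r(y))|^{2N}+o(1)\le CD^{-1/2}+o(1).$$
Hence
$$\sup_x\mathrm{Prob}\{|S_n-x|\le e^{y/2}/2\}^2\le CD^{-1/2}+o(1).$$
By (3), $e^y\ge nb(\ln n)/D\ge cne^{-(4+2\varepsilon)A(n)}$. Taking $D$ large proves (C).

If the laws of $S_n-\tilde S_n$ are not tight, then (C) applies for every $\varepsilon$. If they are tight, so are those of $S_n-m_n$, where $m_n$ is a median. By stationarity, $m_{n+n'}-m_n-m_{n'}$ is then bounded. Therefore $m_n-n\mu$ is bounded for some $\mu$, and $\mu=\mathrm E\xi_1$ by the ergodic theorem. □

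*Proof of Theorem 1* By Theorem 3 and rescaling, it suffices to find a smooth $h$ for which the centered sums of $h(z_i)$ are not tight.

Suppose first that $P$ has infinite support. Let $K=K(1/4,1,\alpha)$, and choose a relatively open ball $O$ with $0<P(O)\le\min\{0.1,1/K\}$. The probability that one of $z_1,\dots,z_m$ lies in $O$ increases to 1 in steps of at most $0.1$. It therefore lies in $[0.5,0.6]$ for some $m$.

Choose a smooth $h$ with $0\le h\le1_O$ and $P\{h\ne1_O\}\le0.1/m$. The sum $\sum_{i\le m}h(z_i)$ vanishes with probability at least $0.4$, and is at least 1 with probability at least $0.4$. So (C) applies to $\xi_i=Kh(z_i)$. Since $A(n)=o(\ln n)$, (2) excludes tightness.

If the support is finite, choose $h$ equal on it to the indicator of one point, of mass $\mu\in(0,1)$. We use the classical eigenvalue obstruction. By Schmidt (1977), tightness would give $h(z_1)-\mu=\phi\circ\vartheta-\phi$, where $\vartheta$ is the shift and $\phi$ is a measurable function of the sequence. Then $e^{2\pi i\phi}$ would be an eigenfunction of $\vartheta$ with eigenvalue $e^{-2\pi i\mu}\ne1$, which contradicts mixing. □

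## 5 Proof of upper bound and generalization bounds

We construct a Gaussian sequence with slowly growing sums and convert it into a sequence of signs. We then place one sign sequence at each vertex of a binary tree.

For $0<\rho<1$, let $\Gamma_\rho(x,x')$ be the probability that two standard normal variables with correlation $\rho$ lie below their $x$- and $x'$-quantiles. This function is 1-Lipschitz and concave in each variable separately. Its derivative in $\rho$ is the bivariate normal density, so
$$\Gamma_\rho(x,x')-xx'\le(\arcsin\rho)/2\pi .$$
We say that a pair $(Y,Y')$ of random elements has *type* $(\rho,\eta)$ if
$$\mathrm E\,\Gamma_\rho(F(Y),F'(Y'))\le\Gamma_\rho(\mathrm EF(Y),\mathrm EF'(Y'))+\eta$$
for all measurable $F,F'$ with values in $[0,1]$. This functional is due to Mossel and Neeman (2015), and its use for tensorization to De et al. (2013).

Taking functions of each side preserves the type. Changing the joint law by $\tau$ in total variation adds at most $3\tau$ to $\eta$. Indicator functions and complements show that a pair of type $(\rho,\eta)$ has mixing coefficient at most
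$$(\arcsin\rho)/2\pi+\eta. \tag{21}$$

**Lemma 5** *Let $Y,Y'$ be jointly Gaussian countable families, such that all correlations between their linear spans are at most $\rho$. Then $(Y,Y')$ has type $(\rho,0)$. This remains true if independent extra randomness is added to each side.*

*Proof* Let $Y,Y'$ first be standard Gaussian vectors with $\mathrm EY_iY'_j=\rho\delta_{ij}$. Borell (1985) proved that
$$\mathrm{Prob}\{Y\in E,\,Y'\in E'\}\le\Gamma_\rho(\mathrm{Prob}\{Y\in E\},\mathrm{Prob}\{Y'\in E'\}).$$
General finite families can be put in canonical form, with correlations $0\le\rho_i\le\rho$. Write $Y'_i$ as $\rho_i/\rho$ times a variable of correlation $\rho$ with $Y_i$, plus independent noise. Conditioning on the noise and using concavity gives the same inequality.

Countable families follow by approximation, and extra randomness can be generated by further Gaussian coordinates. To pass from sets to functions, adjoin an independent normal pair of correlation $\rho$. Apply the inequality to the events that its members lie below their $F(Y)$- and $F'(Y')$-quantiles. □

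In the next two lemmas $0<\delta\le1/2$ and $\delta/4\ge a_0\ge a_1\ge\dots>0$. The numbers $m\ge1000$ and $J_*\ge10\ln m$ are integers, and the constants are absolute.

**Lemma 6** *There is a centered stationary Gaussian sequence $\{W_t\}$ with the following properties.*

(i) *The variance of $W_1+\dots+W_N$ is at most $N$, and at most $CN\exp\{-4\sum_{J_*\le j<\ln N}a_j\}$.*

(ii) *The supremum $\varrho(l)$ of the correlations between the linear spans of $(W_t)_{t\le0}$ and $(W_t)_{t\ge l}$ satisfies*
$$\varrho(1)\le2\pi a_{J_*},\qquad \varrho(l)\le2\pi a_J+Ce^{(1+\delta)J}/l\quad(J>J_*).$$

(iii) *Given all terms outside a block of length $n$, the sum over the block has conditional variance at least $c\sqrt n$. Replacing the block by independent standard normal variables changes the law of $W$ by at most $C\sqrt n\,m^{-5/2}$ in total variation.*

*Proof* Write $s=1-e^{i\lambda}$ for $|\lambda|\le\pi$. Take the spectral density $|H|$ with respect to $d\lambda/2\pi$, where
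$$H(\lambda)=\prod_{j\ge J_*}\Big(\frac{s+e^{-j-1}}{s+e^{-j}}\Big)^{4a_j}.$$
Since $\operatorname{Re}s\ge0$, the modulus of the $j$th fraction lies in $[e^{-1},1]$ and is at most $e^{-1}(1+e^{j+1}|\lambda|)$. Thus $|H|\le1$ and
$$|H(\lambda)|\le C(1+N|\lambda|)^{1/2}\exp\Big\{-4\sum_{J_*\le j<\ln N}a_j\Big\}.$$
Integration against $\sin^2(N\lambda/2)/\sin^2(\lambda/2)$ gives (i).

For (ii) we follow Helson and Szegő (1960). If a bounded function $\Theta$ has only Fourier frequencies greater than $-l$, subtracting it from $|H|$ changes no covariance at lag $l$ or more. The Cauchy–Schwarz inequality then gives $\varrho(l)\le\|1-\Theta/|H|\|_\infty$.

Write $H=H_1H_2$, where $H_2$ contains the factors with $j\ge J$. The function $H_2$ has only nonnegative frequencies. The arguments of $s+e^{-j}$ are monotone in $j$ and vary by at most $\pi/2$ in total, so $|\arg H_2|\le2\pi a_J$.

The function $|H_1|$ is at least $e^{-\delta J}$ and has Lipschitz constant at most $Ce^J$. By Jackson's theorem it is within $Ce^J/l$ of a trigonometric polynomial $\Pi$ of degree less than $l$. Take $\Theta=\Pi H_2$. For $J=J_*$ take $\Pi=1$.

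For (iii), telescoping the product gives $1\le1/|H|\le1+(e^{-J_*}/|s|)^{1/2}$. Let $Q$ be the $n\times n$ Toeplitz matrix of $1/|H|$. In the spectral representation, the functions $e^{it\lambda}/|H|$ are biorthogonal to the $W_t$. Those with $t$ in the block span the orthogonal complement of the terms outside it. The conditional covariance matrix of the block is therefore $Q^{-1}$, and
$$\mathbf 1^TQ^{-1}\mathbf 1\ge n^2/(\mathbf 1^TQ\mathbf 1)\ge c\sqrt n .$$
The relative entropy of $W$ with respect to the modified sequence is
$$\tfrac12\big(n\mathrm EW_0^2-n+\ln\det Q\big)\le\tfrac12(\operatorname{tr}Q-n)\le Cne^{-J_*/2}.$$
Pinsker's inequality completes the proof. □

**Lemma 7** *There is a stationary sequence $\{\zeta_t\}$ of signs $\pm1$ with mean zero and the following properties.*

(i) *The sums $Y_N=\zeta_1+\dots+\zeta_N$ satisfy $\mathrm EY_N^2\le C(\ln m)^2N\exp\{-4\sum_{J_*\le j<\ln N}a_j\}$.*

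(ii) *The pair $((\zeta_t)_{t\le0},(\zeta_t)_{t>0})$ has type $(\rho,Cm^{-1/2})$ whenever $2\pi a_{J_*}\le\rho<1$.*

(iii) *For $l\ge m^3$ and $J>J_*$, the pair $((\zeta_t)_{t\le0},(\zeta_t)_{t>l})$ has type $(\rho,C/l)$ whenever $2\pi a_J+Ce^{(1+\delta)J}/l\le\rho<1$.*

*Proof* Let $B(0)$ be uniform on $[0,2)$ and independent of $W$, and let $B(t)-B(t-1)=W_t$. Let $\hat B(t)$ be the largest integer not exceeding $B(t)$ which has the parity of $t$. The remainder $c_t=B(t)-\hat B(t)$ is uniform on $[0,2)$ and independent of $W$, and $(W_t,c_t)$ is stationary.

Mark each integer independently with probability $1/m$. Call a pair $t,t'$ *steep* if $|\hat B(t')-\hat B(t)|>|t'-t|$. By Lemma 6(i), this has probability at most $Ce^{-|t'-t|/4}$. A *node* is a mark which forms no steep pair with another mark. We claim that
$$\mathrm{Prob}\{\text{a given interval of }n\text{ integers has no node}\}\le Cn^{-10}\qquad(n\ge m^2). \tag{22}$$
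Let $R=\lceil50\ln n\rceil$. With probability $1-O(n^{-10})$, no steep pair longer than $R$ has an end in the interval. Cut the interval into pieces of length $2R+1$. Independently, each piece has its midpoint as its only mark with probability at least $n^{-3/4}$. Such a midpoint is then a node, and (22) follows.

Between consecutive nodes, let $\zeta$ be a uniformly random arrangement of signs whose sum is the increment of $\hat B$. We generate the arrangements from i.i.d. uniform labels attached to the integers, so $\zeta$ is stationary.

(i) Let first $N\le m^{10}$. Given $B$ and the marks, distinct signs have nonpositive covariance, so $Y_N$ has conditional variance at most $N$. Its conditional mean is the increment over $[0,N]$ of the linear interpolation of $\hat B$ between nodes.

Outside an event of probability $O(m^{-20})$, the interval $[-m^{10},2m^{10}]$ contains nodes on both sides of $[0,N]$, and $|\hat B(t')-\hat B(t)|\le C\ln m\,|t'-t|^{1/2}$ throughout it. Linear interpolation preserves this inequality up to a factor 3. So $\mathrm EY_N^2\le C(\ln m)^2N$, and the sum in (i) is empty.

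For $N>m^{10}$, apply (22) near $0$ and near $N$ with $n=\lceil N^{1/5}\rceil$. Together with Gaussian tail bounds, it gives
$$|Y_N-B(N)+B(0)|\le CN^{1/5}$$
outside an event of probability $O(N^{-2})$. Lemma 6(i) now gives (i), since its exponential factor is at least $cN^{-1/2}$. Finally, (i) forces $\mathrm E\zeta_1=0$.

(ii) Let $\tau_-\le0<\tau_+$ be the marks adjacent to the origin. Summing the probabilities of steep pairs shows that, with probability $1-O(1/m)$, the following hold:

- both marks are nodes and lie in $(-m^2,m^2)$;
- no steep pair of marks satisfies $t\le0<t'$.

On this event, the signs up to $\tau_-$ are a fixed function of $(W_t)_{t\le\tau_-}$, of $c_{\tau_-}$, and of the marks and labels at times $t\le0$. The symmetric statement holds after $\tau_+$.

By Lemma 6(iii), we may replace $W$ on $(-m^2,m^2]$ by independent standard normal variables, at a cost $O(1/m)$ in total variation. Put $n=\tau_+-\tau_-$. Condition on the marks, on $c_{\tau_-}$, and on $W$ outside $(\tau_-,\tau_+]$. Then
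$$\hat B(\tau_+)-\hat B(\tau_-)+c_{\tau_+}$$
is normal with mean $c_{\tau_-}$ and variance $n$. By the local de Moivre–Laplace theorem, its law is within $Cn^{-1/2}$ in total variation of the sum of $n$ fair signs and an independent uniform variable on $[0,2)$.

Since $\mathrm En^{-1/2}\le Cm^{-1/2}$, at this cost we may make the signs in $(\tau_-,\tau_+]$ independent and fair, and make $c_{\tau_+}$ an independent uniform variable. The past is now a function of $(W_t)_{t\le-m^2}$ and extra randomness. The future is a function of $(W_t)_{t>m^2}$ and independent extra randomness. Lemmas 5 and 6(ii) give (ii).

(iii) Put $n=\lfloor l/3\rfloor$. With probability $1-O(1/l)$ there are nodes in $(0,l/6]$ and in $[5l/6,l)$, and there is no steep pair with $t\le l/6,\ t'>n$ or with $t\le2n,\ t'\ge5l/6$.

On this event, $(\zeta_t)_{t\le0}$ is a fixed function of $c_n$ and of the Gaussian terms, marks and labels up to time $n$. Similarly, $(\zeta_t)_{t>l}$ is a function of $c_{2n}$ and of those after time $2n$.

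Condition on $c_n$ and on $W$ outside $(n,2n]$. By Lemma 6(iii), $c_{2n}$ is then a normal variable of variance at least $c\sqrt n$, reduced modulo 2. Its Fourier series shows that it is within $Ce^{-c\sqrt n}$ of uniform. Replace it by an independent uniform variable, and apply Lemmas 5 and 6(ii). □

*Proof of Theorem 2* Let $0<\epsilon\le1/4$. We obtain the exponent $2(1-3\epsilon)$, which suffices. Fix $s\in(d/2,p)$. Choose $0<\delta\le\epsilon/2$ so small that $\delta'=\delta(400/\epsilon+2)$ satisfies
$$(d+2)\delta'<\min\{1,\,2s-d\}.$$
With a large integer $D_0$ to be chosen, put
$$a_j=(1-\epsilon)\min\{\delta/4,\ \bar\alpha(e^{j/(1-2\epsilon)})\},\qquad m_D=16^{D+D_0},\qquad J_D=\lceil(100/\epsilon)\ln m_D\rceil .$$
Comparison with an integral gives
$$\Sigma(n):=\sum_{0\le j<\ln n}a_j\ge(1-3\epsilon)\bar A(n)-C. \tag{23}$$

**Step 1** *The sequence.* For each finite word $\omega$ of signs, of length $D\ge0$, take an independent sequence $\zeta^\omega$ from Lemma 7, with $m=m_D$ and $J_*=J_D$. Denote its sums by $Y^\omega_N$.

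We assign an infinite word $u_t$ to each time $t$, one letter at a time. List the times at which $u_t$ begins with $\omega$ as $\dots<t_0\le0<t_1<\cdots$, and let the next letter of $u_{t_i}$ be $\zeta_i^\omega$. By Lemma 7(i) and the ergodic theorem, all these lists are infinite in both directions. With alternating signs, this rule would produce a sequence of van der Corput type.

A time shift of $(u_t)$ shifts $\zeta^\omega$ exactly when $\omega$ is a prefix of $u_1$. That event depends only on the sequences attached to shorter words. By induction on the length, the shift preserves the joint law of all the $\zeta^\omega$. So $(u_t)$ is stationary. The letters of $u_1$ are independent and fair, and we read $u_t$ as the binary expansion of a uniform point of $[0,1]$.

Assign to the cubes $Q$ of the successive dyadic partitions of $[0,1]^d$ nested subintervals of $[0,1]$ of lengths $P(Q)$. Let $\Psi(u)$ be the common point of the closures of the cubes whose intervals contain $u$. Then $z_t=\Psi(u_t)$ is stationary with marginal $P$.

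**Step 2** *The mixing rate.* Let $N_n(\omega)$ count the times $1\le t\le n$ at which $u_t$ begins with $\omega$. It depends only on the sequences attached to shorter words. Since $N_n(\omega\pm)=\frac12(N_n(\omega)\pm Y^\omega_{N_n(\omega)})$, Lemma 7(i) gives
$$\mathrm E|N_n(\omega)-n2^{-D}|\le C\sqrt n\,\ln m_D. \tag{24}$$

Fix $k\ge1$. The past $(z_t)_{t\le0}$ is a function of the first members, and the future $(z_t)_{t\ge k}$ of the second members, of the pairs
$$\big((\zeta^\omega_i)_{i\le0},\ (\zeta^\omega_{N_{k-1}(\omega)+i})_{i\ge1}\big). \tag{25}$$
Enumerate the words by increasing length. Suppose that, conditionally on the sequences of all earlier words, the pair (25) has type $(\rho,\eta_\omega)$. By stationarity, its two marginal laws do not depend on this conditioning. We can therefore integrate out the pairs one at a time in the definition of type, starting with the last. Together with martingale convergence, this shows that the past and the future have type $(\rho,\sum_\omega\mathrm E\eta_\omega)$.

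Put $J=\lceil(1-2\epsilon)\ln k\rceil$ and $l=\lceil k^{1-\epsilon}\rceil$, and take
$$\rho=2\pi a_J+Ck^{-\epsilon/2}1_{\{k\ge m_0\}}.$$
This is at most $\epsilon$ when $D_0$ is large. There are two kinds of words.

- If $J_D\ge J$, then $m_D\ge k^{\epsilon/200}/2$, and we use Lemma 7(ii). These words contribute at most $C\sum2^Dm_D^{-1/2}\le C2^{-D_0}k^{-\epsilon/800}$.
- If $J_D<J$, then $m_D\le k^{\epsilon/100}$, and in particular $k\ge m_0$. We use Lemma 7(iii) when $N_{k-1}(\omega)\ge l$, and take $\eta_\omega=1$ otherwise. By (24), the second case has probability at most $C2^Dk^{-1/2}\ln m_D$. These words contribute at most $Ck^{-1/4}1_{\{k\ge m_0\}}$.

By (21),
$$\alpha(k)\le(1+\epsilon/2)(1-\epsilon)\bar\alpha(k)+o(1)\,k^{-\epsilon/800},$$
where $o(1)\to0$ as $D_0\to\infty$, uniformly in $k$. By Assumption 1 we can fix $D_0$ so that $\alpha(k)\le\bar\alpha(k)$ for every $k$.

**Step 3** *Uniform convergence.* For $1\le N\le n$ we have $e^{-4\Sigma(N)}\le(en/N)^\delta e^{-4\Sigma(n)}$. Since $\mathrm EN_n(\omega)=n2^{-D}$, Lemma 7(i) and Jensen's inequality give
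$$\mathrm E\big(Y^\omega_{N_n(\omega)}\big)^2\le C(\ln m_D)^2e^{\delta J_D}2^{(\delta-1)D}\,ne^{-4\Sigma(n)}\le C2^{(\delta'-1)D}\,ne^{-4\Sigma(n)}.$$
These variables are orthogonal, because each has conditional mean zero given the sequences of all earlier words. Moreover, $Y^\omega_{N_n(\omega)}$ is the sum over $t\le n$ of the $\pm1$-valued Haar function of $\omega$, evaluated at $u_t$.

Let $\phi_D$ denote the component of $\phi\in L^2[0,1]$ in the Haar functions of level $D$. Then
$$\mathrm E\Big|\frac1n\sum_{t=1}^n\phi(u_t)-\int\phi\Big|^2\le\frac{Ce^{-4\Sigma(n)}}n\sum_D2^{\delta'D}\|\phi_D\|_2^2. \tag{26}$$
Take $\phi=e_\nu\circ\Psi$, where $e_\nu(z)=e^{i\pi\nu\cdot z}$ and $\nu\in\mathbb Z^d\setminus\{0\}$. All but at most $2^{jd}$ dyadic intervals of length $2^{-D}$ are mapped into a single closed cube of side $2^{-j}$. Choosing $j=\lfloor D/(d+2)\rfloor$ gives
$$\|\phi_D\|_2^2\le C\min\{1,\ |\nu|^22^{-2D/(d+2)}\}.$$
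The sum in (26) is thus at most $C|\nu|^{(d+2)\delta'}$.

Since $s<p$, the functions in $\mathcal B$ extend to a bounded subset of the Sobolev space $H^s$ on the torus of period 2. By the Cauchy–Schwarz inequality,
$$\mathrm E\Delta_n^2\le C\sum_{\nu\ne0}|\nu|^{-2s}\,\mathrm E\Big|\frac1n\sum_{t=1}^ne_\nu(z_t)-\int e_\nu\,dP\Big|^2\le\frac{Ce^{-4\Sigma(n)}}n\sum_{\nu\ne0}|\nu|^{-2s+(d+2)\delta'}.$$
The last series converges, and (23) completes the proof. □

*Proof of Proposition 1* Part (i) follows from (1), Theorem 2 and Chebyshev's inequality.

For (ii), center and rescale the function of Theorem 1 so that $\int h\,dP=0$ and $\|h\|_{\mathcal C^p}\le1/8$. Put $t=cn^{-1/2}e^{-(2+\varepsilon)A(n)}$ with $c$ small. Take three hypotheses with the losses
$$\tfrac12,\qquad \tfrac12+t+h,\qquad \tfrac12+t-h .$$
With probability at least $1-\eta$ we have $|n^{-1}\sum_ih(z_i)|>t$. The ERM algorithm then selects one of the last two hypotheses, whose excess risk is $t$. □

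## 6 Conclusions

We have determined how much a stationary strongly mixing sample can improve on independent sampling for smooth learning problems. The rate $n^{-1/2}$ can be improved by the factor $\exp\{-2\sum_{k\le n}\alpha(k)/k\}$ and no further, up to an arbitrarily small change of the constant 2. Under exponential mixing, dependence cannot improve the order of the worst-case bound. An unbounded gain first becomes possible near the rate $1/\ln k$.

Two questions remain open. Our bounds do not determine the second-order term in the exponent, and the sequence of Theorem 2 depends on $\varepsilon$. We also do not know whether an analogous bound, with the power $n^{-1/2-2\alpha}$, holds when the coefficients tend to a small positive limit $\alpha$.
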